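# A SHORT PROOF OF CONVERGENCE FOR CONJUGATE GRADIENTS WITH HYPERBOLIC PAIRS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the equation

$$Ax=b \tag{1}$$

in Euclidean space $E^n$, where $A$ is a real symmetric nonsingular matrix. For positive definite $A$, the conjugate gradient method of Hestenes and Stiefel [1] solves (1) in at most $n$ steps. For indefinite $A$ it may meet a direction $p$ with $(p,Ap)=0$ and be unable to continue. Luenberger [2] overcame this by completing such a direction to a hyperbolic pair, and he proved that in exact arithmetic the resulting algorithm still solves (1) in at most $n$ steps. We give a short, self-contained proof of his theorem.

The argument of [2] consists of four lemmas, an induction establishing conjugacy and orthogonality relations among all the vectors generated, and an expansion of the solution in the directions. We instead fix, before the algorithm starts, an orthonormal basis in which $A$ is tridiagonal. In this basis the residual has at most one nonzero coordinate, whose position advances by one in an ordinary step and by two in a hyperbolic double step. There are only $n$ positions, so the residual must vanish. Each verification involves at most three adjacent coordinates. There is no need to identify the span of the directions, to prove their mutual conjugacy, or to expand the solution.

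The basis is that of Lanczos [3], and its connection with conjugate gradients is classical; see Paige and Saunders [4]. The closest work in spirit is that of Chandra [5] and of Bank and Chan [6], who avoid breakdown by factoring the tridiagonal matrix with $1\times1$ and $2\times2$ pivots. To obtain Luenberger's theorem by that route, one must construct the factorization and then match it with his recurrences. Neither step is needed here. Forsgren and Odland [7] use unnormalized Lanczos vectors to prove termination of a different algorithm. Šimonová and Tichý [8], following an observation of Kubínová, apply the Lanczos and conjugate gradient methods to a tridiagonal matrix and a coordinate vector in order to study rounding errors. Other methods for indefinite systems are developed in [9]–[11]. The contribution of this note is only the direct argument of § 3.

**2. The algorithm.** We recall the method of [2]. Choose any $x_1$ and put $p_1=r_1=b-Ax_1$. At *stage* $k$ the vectors $x_k$, $p_k$ and $r_k=b-Ax_k$ are available. If $r_k=0$, stop. Otherwise there are two possibilities.

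*Case A:* $(p_k,Ap_k)\ne0$. Put $m=k$ and take one step,

$$x_{k+1}=x_k+\alpha_kp_k,\qquad \alpha_k=\frac{(r_k,p_k)}{(p_k,Ap_k)}. \tag{2}$$

*Case B:* $(p_k,Ap_k)=0$. Put $m=k+1$, form

$$p_{k+1}=Ap_k-\gamma p_k,\qquad \gamma=\frac{(Ap_k,A^2p_k)}{2(Ap_k,Ap_k)}, \tag{3a}$$

and take two steps, $x_{k+1}=x_k+\alpha_kp_k$ and $x_{k+2}=x_{k+1}+\alpha_{k+1}p_{k+1}$, where

$$\alpha_k=\frac{(r_k,p_{k+1})}{(p_k,Ap_{k+1})},\qquad \alpha_{k+1}=\frac{(r_k,p_k)}{(p_k,Ap_{k+1})}. \tag{3b}$$

In either case go to stage $m+1$, with $r_{m+1}=b-Ax_{m+1}$ and

$$p_{m+1}=r_{m+1}-\beta p_k,\qquad \beta=\frac{(r_{m+1},Ap_m)}{(p_k,Ap_m)}. \tag{4}$$

Formula (4) combines (2c), (2e) and (4g) of [2]. In Case B the index $k+1$ is not a stage, and the choice of $\gamma$ gives

$$(p_{k+1},Ap_{k+1})=(Ap_k,A^2p_k)-2\gamma(Ap_k,Ap_k)=0. \tag{5}$$

We shall see that $(p_k,Ap_{k+1})\neq0$, so that $p_k,p_{k+1}$ is a *hyperbolic pair*.

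**3. Proof of convergence.** Square brackets denote linear span.

LEMMA. *There is an orthonormal basis $e_1,\dots,e_n$ of $E^n$ such that, with $e_j=0$ for $j<1$ and for $j>n$,*

$$r_1\in[e_1],\qquad Ae_j\in[e_{j-1},e_j,e_{j+1}]\quad\text{for all } j. \tag{6}$$

*Proof.* Take a unit vector $e_1$ with $r_1\in[e_1]$. Given $e_1,\dots,e_j$ with $j<n$, take a unit vector $e_{j+1}$ orthogonal to them such that $Ae_j\in[e_1,\dots,e_{j+1}]$. Then $(e_i,Ae_j)=0$ for $i>j+1$, and by symmetry also for $i<j-1$. ∎

Say that $v$ *ends at* $j$ if its last nonzero coordinate in this basis is the $j$th. If also $w\in[e_j,\dots,e_n]$, then $(v,w)=(v,e_j)(w,e_j)$. Hence:

$(*)$ *If $w\in[e_j,\dots,e_n]$ is orthogonal to a vector that ends at $j$, then the $j$th coordinate of $w$ is zero.*

THEOREM (Luenberger [2, Theorem 2]). *Let $A$ be real, symmetric and nonsingular. For all $b$ and $x_1$, the algorithm of § 2, in exact arithmetic, never divides by zero and reaches the unique solution of* (1) *in at most $n$ steps, Case B counting as two.*

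*Proof.* We show by induction that every stage $k$ satisfies $k\le n+1$ and

$$r_k\in[e_k],\qquad p_k-r_k\in[e_1,\dots,e_{k-1}],\qquad Ap_k\in[e_k,e_{k+1}], \tag{7}$$

and that the next stage is well defined unless $r_k=0$. Since the stages increase, the algorithm must then stop with $Ax_k=b$ after $k-1\le n$ steps.

For $k=1$, (7) follows from (6). Assume (7) at a stage with $r_k\ne0$, and write

$$r_k=\rho e_k,\qquad Ap_k=\sigma e_k+\tau e_{k+1}.$$

Then $k\le n$, and $p_k$ ends at $k$ with last coordinate $\rho\neq0$. Thus $(p_k,Ap_k)=\rho\sigma$.

*Case A:* $\sigma\ne0$. Here $\alpha_k=\rho/\sigma$, so $r_{k+1}=r_k-\alpha_kAp_k\in[e_{k+1}]$.

*Case B:* $\sigma=0$. Here $Ap_k=\tau e_{k+1}$, and this vector is nonzero because $A$ is nonsingular. Hence $k+1\le n$, and $p_{k+1}=\tau e_{k+1}-\gamma p_k$ is defined and ends at $k+1$. Also $(p_k,Ap_{k+1})=(Ap_k,p_{k+1})=\tau^2\ne0$. By (6), both

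$$Ap_{k+1}=\tau(Ae_{k+1}-\gamma e_{k+1})\quad\text{and}\quad r_{k+2}=r_k-\alpha_kAp_k-\alpha_{k+1}Ap_{k+1}$$

lie in $[e_k,e_{k+1},e_{k+2}]$. By (3b) and (5),

$$(r_{k+2},p_k)=(r_k,p_k)-\alpha_{k+1}\tau^2=0,\qquad (r_{k+2},p_{k+1})=(r_k,p_{k+1})-\alpha_k\tau^2=0.$$

Applying $(*)$ at $k$ and then at $k+1$ gives $r_{k+2}\in[e_{k+2}]$.

In both cases, then, $p_m$ ends at $m\le n$, the denominator in (4) is nonzero, $r_{m+1}\in[e_{m+1}]$, and $Ap_k\in[e_m,e_{m+1}]$. From (4) and (6),

$$p_{m+1}-r_{m+1}\in[e_1,\dots,e_m],\qquad Ap_{m+1}=Ar_{m+1}-\beta Ap_k\in[e_m,e_{m+1},e_{m+2}].$$

The choice of $\beta$ makes $Ap_{m+1}$ orthogonal to $p_m$, so its $m$th coordinate vanishes by $(*)$. This proves (7) at stage $m+1$. ∎

The relations on which the original proof rests [2, Theorem 1] were not needed, but they can now be read off.

COROLLARY. *Under the same hypotheses, let $p_i,p_j$ be directions generated by the algorithm, with $i<j$. Then $(r_j,p_i)=0$ if $j$ is a stage, and $(p_i,Ap_j)=0$ unless $p_i,p_j$ is a pair formed in Case B.*

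*Proof.* We have $p_i\in[e_1,\dots,e_i]$. If $j$ is a stage, then $r_j$ and $Ap_j$ lie in $[e_j,e_{j+1}]$. Otherwise $p_{j-1},p_j$ is a pair formed in Case B, and $Ap_j\in[e_{j-1},e_j,e_{j+1}]$ is orthogonal to $p_i$ for $i<j-1$. ∎

**4. A computed example.** The pattern (7) can be seen in the $8\times8$ problem of [2, § 4]. The matrix has ones in positions $(1,2)$, $(1,4)$, $(3,4)$, $(3,6)$, $(5,6)$, $(5,8)$, $(7,8)$ and their transposes, and zeros elsewhere. With $u_1,\dots,u_8$ the standard basis, $b=u_1$ and $x_1=0$. Case B occurs four times, and calculation by hand gives the following values.

| $k$ | $r_k$ | $p_k$ | $Ap_k$ |
|---|---|---|---|
| 1 | $u_1$ | $u_1$ | $u_2+u_4$ |
| 3 | $-u_3/2$ | $(u_1-2u_3)/4$ | $(u_2-u_4-2u_6)/4$ |
| 5 | $u_5/3$ | $(u_1-2u_3+3u_5)/9$ | $(u_2-u_4+u_6+3u_8)/9$ |
| 7 | $-u_7/4$ | $(u_1-2u_3+3u_5-4u_7)/16$ | $(u_2-u_4+u_6-u_8)/16$ |

After normalization, $r_1,Ap_1,r_3,Ap_3,\dots,r_7,Ap_7$ are the vectors $e_1,\dots,e_8$ of the lemma. No coordinate remains for $r_9$, and indeed $x_9=u_2$ solves the system.

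The basis serves only in the proof and need not be computed. The argument says nothing about rounding errors, or about the practical question raised in [2] of when a small value of $(p_k,Ap_k)$ should be treated as zero.

## REFERENCES

[1] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[2] D. G. LUENBERGER, *Hyperbolic pairs in the method of conjugate gradients*, SIAM J. Appl. Math., 17 (1969), pp. 1263–1267.

[3] C. LANCZOS, *An iteration method for the solution of the eigenvalue problem of linear differential and integral operators*, J. Res. Nat. Bur. Standards, 45 (1950), pp. 255–282.

[4] C. C. PAIGE AND M. A. SAUNDERS, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[5] R. CHANDRA, *Conjugate gradient methods for partial differential equations*, Ph.D. thesis, Yale University, New Haven, 1978.

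[6] R. E. BANK AND T. F. CHAN, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[7] A. FORSGREN AND T. ODLAND, *On solving symmetric systems of linear equations in an unnormalized Krylov subspace framework*, arXiv:1409.4937, 2014.

[8] D. ŠIMONOVÁ AND P. TICHÝ, *When does the Lanczos algorithm compute exactly?*, arXiv:2106.02068, 2021.

[9] R. FLETCHER, *Conjugate gradient methods for indefinite systems*, Numerical Analysis (Dundee, 1975), Lecture Notes in Math. 506, Springer, Berlin, 1976, pp. 73–89.

[10] M. R. HESTENES, *Conjugate Direction Methods in Optimization*, Springer, New York, 1980.

[11] G. FASANO, *Planar conjugate gradient algorithm for large-scale unconstrained optimization, Part 1: Theory*, J. Optim. Theory Appl., 125 (2005), pp. 523–541.
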